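\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\true{{\sf true}}
\def\false{{\sf false}}
\def\mc{\mathit{Models\#}}
\def\bS{\mathbf{S}}
\def\eps{\varepsilon}
\def\qed{\hfill$\Box$}
\newcommand{\fl}[1]{\lfloor #1 \rfloor}
\newcommand{\cl}[1]{\lceil #1 \rceil}

\begin{document}

\title{On Counting Theory Models under Several Simultaneous Changes,
with Application to Truth Maintenance and Belief Revision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Darwiche showed that two traversals of a smooth d-DNNF suffice to count its models after any one
literal is asserted, retracted or flipped. For $k$ simultaneous changes, repeated use of his theorem
takes $O(mn^{k-1})$ arithmetic operations on a d-DNNF of size $m$ over $n$ atoms, and we know of no
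better earlier bound. We lower this exponent using fast matrix multiplication. For every fixed $k$ and
$\eps>0$, all counts under at most $k$ changes can be computed in $O(mn^{\fl{2k/3}+\eps}+n^C)$ arithmetic
operations, where $C$ depends only on $k$ and $\eps$. For free binary decision diagrams (FBDDs) the
bound is $O(mn^{\fl{k/2}+\eps}+n^C)$. Smoothness is not required. When $m\le n^{0.32\cl{k/3}}$, a total of
$O(n^{k+\eps})$ operations suffices, which is nearly the number of counts. The same bounds hold as
randomized running times for deciding which changes leave a DNNF consistent. For that task we show that
the FBDD exponent $\fl{k/2}$ is optimal for every $k\ge2$, assuming a standard hypothesis on detecting
short directed cycles. We also apply the method to belief revision.
\end{abstract}

\section{Introduction}

Knowledge compilation pays for propositional reasoning in advance. A theory is translated once into a
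tractable language, and the result is queried under many different sets of assumptions. A widely used
language for this purpose is {\em deterministic decomposable negation normal form} (d-DNNF), due to
Darwiche \cite{Dar01}. The central theorem of his paper concerns a smooth d-DNNF $\Delta$ and a set of
literals $\bS$. After a number of arithmetic operations linear in the size of $\Delta$, one can look up
how many models $\Delta\cup\bS$ has once
\begin{enumerate}
\item any one literal is added to $\bS$ ({\em assertion\/});
\item any one literal is removed from $\bS$ ({\em retraction\/}); or
\item any one literal of $\bS$ is negated ({\em flipping\/}).
\end{enumerate}
The counts come from the first partial derivatives of a polynomial that $\Delta$ encodes, and all of
these derivatives together cost little more than one evaluation \cite{BS83}.

One change is often not enough. A contradiction may survive every single retraction, and testing a
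clause of length $k$ for entailment takes $k$ assertions. Let $\Delta$ have size $m$ and $n$ atoms.
To cover all combinations of $k$ changes, one can enumerate the first $k-1$ and apply Darwiche's theorem
to the last, for a total of $O(mn^{k-1})$ operations. To our knowledge this has remained the best
bound. Later work carried differentiation over to Bayesian networks \cite{Dar03}, bypassed smoothing for
structured circuits \cite{SVBA19}, and extended the theorem to semirings \cite{MD25}. In \cite{MD25},
second derivatives are obtained one row at a time, which is the case $k=2$ of the above method. General
methods for higher derivative tensors also multiply the circuit size by roughly the number of
outputs \cite{GUW00}.

We make two main contributions. The first is an algorithm that reduces the exponent of $n$ multiplying
$m$ from $k-1$ to $\fl{2k/3}+\eps$ for every d-DNNF, smooth or not, and to $\fl{k/2}+\eps$ for free binary
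decision diagrams (FBDDs). Here $k$ and $\eps>0$ are fixed, and there is an additive term polynomial in $n$
alone. The second is a conditional lower bound. It shows that the exponent $\fl{k/2}$ cannot be reduced for
the task of telling zero counts from nonzero ones, whatever the degree of the additive term.
Omitting $\eps$, the exponents are as follows.
\begin{center}
\begin{tabular}{l|ccccccccc}
number of changes $k$ & 1&2&3&4&5&6&7&8&9\\ \hline
repeated use of \cite{Dar01} & 0&1&2&3&4&5&6&7&8\\
this paper, d-DNNF & 0&1&2&{\bf 2}&{\bf 3}&{\bf 4}&{\bf 4}&{\bf 5}&{\bf 6}\\
this paper, FBDD & 0&1&{\bf 1}&{\bf 2}&{\bf 2}&{\bf 3}&{\bf 3}&{\bf 4}&{\bf 4}\\
conditional lower bound & 0&1&1&2&2&3&3&4&4
\end{tabular}
\end{center}
The degree of the additive term grows as $\eps$ shrinks, so we also give explicit bounds. For example,
three changes to an FBDD take $O(mn^{1.372}+n^{3.372})$ operations, and four changes to a d-DNNF take
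$O(mn^{2.744}+n^{4.744})$.

The algorithm combines two older ideas. Splitting a monomial at a node where its degree is balanced comes
from depth reduction for arithmetic circuits \cite{Hya79,VSBR83}, and a similar split underlies the
rectangle covers of DNNFs \cite{BCMS16}. Evaluating a sum of products at many points by matrix
multiplication is familiar from clique detection \cite{NP85} and circuit satisfiability \cite{Wil14}.
We show that Darwiche's two traversals, carried only to degree $k/2$, supply all the factors that such an
evaluation needs.

Section~\ref{sec:ddnnf} recalls d-DNNF and states the problem. Section~\ref{sec:counting} presents the
counting algorithm. Section~\ref{sec:tms} applies it to truth maintenance and gives the lower bound, and
Section~\ref{sec:br} treats belief revision. Section~\ref{sec:conclusion} lists what remains open. All proofs
are in the appendix.

\section{Deterministic DNNF and its Polynomial}\label{sec:ddnnf}

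A negation normal form is a rooted, directed acyclic graph whose leaves are literals or constants and
whose other nodes are conjunctions or disjunctions. Its size is its number of edges.

\begin{definition}\cite{Dar01}
A negation normal form is a \underline{DNNF} if the children of each conjunction mention pairwise
disjoint sets of atoms. It is a \underline{d-DNNF} if, in addition, the children of each disjunction are
pairwise inconsistent.
\end{definition}
Darwiche's theorem also asks for {\em smoothness}, whose main condition is that the children of a
disjunction mention the same atoms. We do not assume it.

In linear time one can propagate $\true$ and $\false$, delete unreachable nodes, merge equal leaves, and
give every non-leaf node exactly two children. These steps preserve both properties in the definition.
We assume that they have been carried out and that the result is not a constant. Models are taken over a
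fixed set of $n\ge2$ atoms, and $m\ge n$ is a bound on the size.

An FBDD is a binary decision diagram in which no path tests an atom twice. It is an ordered binary
decision diagram (OBDD) if all paths test atoms in the same order. Replacing each test of an atom $X$ with
$(\neg X\wedge\mathit{low})\vee(X\wedge\mathit{high})$ gives a d-DNNF of proportional size \cite{Dar01}, and
we identify an FBDD with this d-DNNF. The only special property we use is that each of its conjunctions
has a literal as a child.

\begin{definition}
A \underline{context} is a consistent set of literals. A context $\bS'$ is a \underline{$k$-neighbor} of
a context $\bS$ if the two differ on at most $k$ atoms. The \underline{count table} of $(\Delta,\bS,k)$ lists
the number of models $\mc(\Delta\cup\bS')$ for every $k$-neighbor $\bS'$. The
\underline{consistency table} records which of these numbers are nonzero.
\end{definition}
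A neighbor may mix assertions, retractions and flips. We treat $k$ as a constant throughout, so each table
has $\Theta(n^k)$ entries and supports constant-time lookup.

Given a point $p$ with one coordinate $p_X$ for each atom, replace the leaf $X$ with $p_X$, the leaf
$\neg X$ with $1-p_X$, conjunctions with products, and disjunctions with sums. The root then computes a
multilinear polynomial $P(p)$. For a context $\bS$, let $p(\bS)$ be the point whose $X$-coordinate is $1$ if
$X\in\bS$, is $0$ if $\neg X\in\bS$, and is $1/2$ otherwise. The next lemma is the usual way to count without
smoothing; see \cite{KVD17,Bry25}.

\begin{lemma}\label{lem:rescale}
For a DNNF $\Delta$ and a context $\bS$, the number $K(\bS)=2^{n-|\bS|}P(p(\bS))$ is an integer between $0$
and $2^{n+m}$. It is zero iff $\Delta\cup\bS$ is inconsistent. If $\Delta$ is a d-DNNF, then
$K(\bS)=\mc(\Delta\cup\bS)$, and for $p\in[0,1]^n$ the value $P(p)$ is the probability of $\Delta$ when each
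atom $X$ is independently true with probability $p_X$.
\end{lemma}

Now expand $P$ around a point $p$, using one variable $z_X$ for each atom:
\[
F(z)\;=\;P(p+z)\;=\;\sum_{I}f_I\prod_{X\in I}z_X ,
\]
where $I$ ranges over sets of atoms. If $p'$ agrees with $p$ outside a set $J$, then
\begin{equation}\label{eq:lookup}
P(p')\;=\;\sum_{I\subseteq J}f_I\prod_{X\in I}(p'_X-p_X).
\end{equation}
Take $p=p(\bS)$. Each entry of the count table then follows in a constant number of operations from the
coefficients $f_I$ with $|I|\le k$. Our task is to compute these coefficients.

For an example, let
\[
\Delta=(A\wedge(B\wedge C))\vee(\neg A\wedge D),\qquad \bS=\{A,\neg B,\neg C,\neg D\}.
\]
Then $F=z_Bz_C-z_Az_D+z_Az_Bz_C$. There is no constant or linear term, so $\Delta\cup\bS$ is inconsistent and
no single change helps. Retracting both $A$ and $\neg D$ sets $z_A=-1/2$ and $z_D=1/2$, which leaves
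$2^2\cdot\frac14=1$ model. Retracting $A$ while flipping $\neg B$ and $\neg C$ sets $z_A=-1/2$ and
$z_B=z_C=1$, which leaves $2\cdot\frac12=1$ model.

\section{Counting Models under Several Changes}\label{sec:counting}

We keep the two traversals of \cite{Dar01}, but let them carry polynomials in $z$.

\begin{definition}
The \underline{lower polynomial} $F_v$ of a node $v$ is
\begin{itemize}
\item[-] $p_X+z_X$ if $v$ is the leaf $X$, and $1-p_X-z_X$ if $v$ is the leaf $\neg X$;
\item[-] $F_{v_1}+F_{v_2}$ if $v=v_1\vee v_2$, and $F_{v_1}F_{v_2}$ if $v=v_1\wedge v_2$.
\end{itemize}
The \underline{upper polynomial} $G_v$ is $1$ at the root. At any other node $v$ it is a sum with one term for
each edge from a parent $u$ to $v$. The term is $G_u$ if $u$ is a disjunction, and $G_uF_w$ if $u$ is a
conjunction whose other child is $w$.
\end{definition}
The lower polynomial of the root is $F$. Write $Q^{[j]}$ for the part of a polynomial $Q$ that has degree
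exactly $j$. In this notation, the first-order result is
\begin{equation}\label{eq:first}
F^{[1]}=\sum_X\bigl(G_X^{[0]}-G_{\neg X}^{[0]}\bigr)z_X ,
\end{equation}
where a literal that does not occur has upper polynomial $0$. So traversals of degree $0$ determine the
terms of degree $1$. Our first result says that traversals of degree $h$ determine all terms up to degree
$2h+1$.

\begin{theorem}\label{thm:pivot}
Let $\Delta$ be a DNNF, let $j\ge2$, and let $h=\fl{j/2}$. Then
\begin{equation}\label{eq:pivot}
F^{[j]}\;=\;\sum_{\substack{a+b+c=j\\ a,\,b\,\le\, h\,<\,a+b}}\ \ \sum_{v=v_1\wedge v_2}
F_{v_1}^{[a]}\,F_{v_2}^{[b]}\,G_v^{[c]},
\end{equation}
where $a,b,c$ are nonnegative integers and $v$ ranges over the conjunctions of $\Delta$. In every term
$c\le h$ as well. If the child $v_1$ of every conjunction is a literal, as can be arranged in an FBDD, then
\begin{equation}\label{eq:fbdd}
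F^{[j]}\;=\;\sum_X z_X\sum_{\substack{v=v_1\wedge v_2\\ v_1\in\{X,\neg X\}}}
s_v\,F_{v_2}^{[h]}\,G_v^{[j-1-h]},
\end{equation}
where $s_v=1$ if $v_1$ is positive and $s_v=-1$ otherwise.
\end{theorem}
In the example, take $j=3$, so that $a=b=c=1$. Only the conjunction $v=B\wedge C$ contributes. Its upper
polynomial is $1+z_A$, and its term is $z_B\cdot z_C\cdot z_A$.

Expanding (\ref{eq:pivot}) one conjunction at a time would still cost $mn^j$ operations. The gain comes
from treating the sum over $v$ as the inner sum of a matrix product, as in Figure~\ref{fig:alg}.

\begin{figure}[tb]
\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\begin{center}\underline{\bf Algorithm neighbors}\end{center}
\begin{enumerate}
\item Compute every $F_v$ bottom-up, and then every $G_v$ top-down, discarding all terms of degree above
$\fl{k/2}$. Read off $F^{[0]}$, and obtain $F^{[1]}$ from (\ref{eq:first}).
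\item For $j=2,\ldots,k$ and each triple $(a,b,c)$ in (\ref{eq:pivot}), let $d=\max(a,b,c)$.
\begin{enumerate}
\item Form a matrix $U$ whose column $v$ lists the coefficients of a factor of degree $d$ in the term of $v$.
\item Form a matrix $V$ whose row $v$ lists the coefficients of the product of the other two factors.
\item Compute $UV$. For all disjoint sets $I,J$ with $|I|=d$ and $|J|=j-d$, add $(UV)[I,J]$ to
$f_{I\cup J}$, which starts at $0$.
\end{enumerate}
\item Fill in the count table using (\ref{eq:lookup}) and Lemma~\ref{lem:rescale}.
\end{enumerate}
\end{minipage}}
\end{center}
\caption{Counting models under at most $k$ changes. For an FBDD, Step 2 uses (\ref{eq:fbdd}) instead, with
one matrix product for each atom $X$.\label{fig:alg}}
\end{figure}

\begin{definition}
A pair $(r,\theta)$ with $r>0$ and $1\le\theta\le2$ is \underline{admissible} if recursive use of a fixed
bilinear algorithm over the rationals multiplies an $N\times\cl{N^r}$ matrix by a $\cl{N^r}\times N$ matrix
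in $O(N^{r+\theta})$ arithmetic operations.
\end{definition}
The product has $N^2$ entries, so $r+\theta\ge2$. We rely on three published facts.
\begin{description}
\item[M1.] For every $0<\eps<1$ there is an $r$ such that $(r,1+\eps)$ is admissible. This is the theorem
of Lotti and Romani that $\omega(1,r,1)-r$ tends to $1$, where $\omega(1,r,1)$ is the exponent of the product
above \cite{LR83}; see also \cite{HP98}.
\item[M2.] The pair $(1,1.372)$ is admissible, since the square exponent $\omega$ is below $2.372$
\cite{VXXZ24}.
\item[M3.] The pair $(0.32,1.68+\eps)$ is admissible for every small $\eps>0$, since the dual exponent
$\alpha$ exceeds $0.32$ \cite{VXXZ24}. That $\alpha$ is positive is due to Coppersmith \cite{Cop82}.
\end{description}

The following is our main result.
\begin{theorem}\label{thm:main}
Fix $k\ge2$ and an admissible pair $(r,\theta)$. Let $\Delta$ be a DNNF, smooth or not, and let $p$ be a
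rational point. All coefficients $f_I$ with $|I|\le k$ can be computed deterministically in
\[
O\!\left(m\,n^{\,k-(2-\theta)\cl{k/3}}\;+\;n^{\,k+(r+\theta-2)\fl{k/2}}\right)
\]
arithmetic operations. If $\Delta$ is an FBDD, they can be computed in
\[
O\!\left(m\,n^{\,k-1-(2-\theta)\fl{(k-1)/2}}\;+\;n^{\,k+(r+\theta-2)\fl{(k-1)/2}}\right).
\]
If $\Delta$ is a d-DNNF and $\bS$ is a context, the count table of $(\Delta,\bS,k)$ is obtained within the
same bounds, using numbers of $O(n+\log m)$ bits.
\end{theorem}
As in \cite{Dar01}, we charge one step for each arithmetic operation. Counts can have $n$ bits, so the
earlier method also works with numbers of about this length. Substituting M1--M3 gives three forms of the bound.

\begin{corollary}\label{cor:bounds}
Fix $k\ge2$ and $\eps>0$, and write $c=\fl{(k-1)/2}$. There is a constant $C=C(k,\eps)$ such that the count
table can be computed within each of the following numbers of arithmetic operations.
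\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|l|l}
 & {\rm d-DNNF} & {\rm FBDD}\\ \hline
{\rm M1} & $O(mn^{\fl{2k/3}+\eps}+n^C)$ & $O(mn^{\fl{k/2}+\eps}+n^C)$\\
{\rm M2} & $O(mn^{k-0.628\cl{k/3}}+n^{k+0.372\fl{k/2}})$ & $O(mn^{k-1-0.628c}+n^{k+0.372c})$\\
{\rm M3} & $O(mn^{k-0.32\cl{k/3}+\eps}+n^{k+\eps})$ & $O(mn^{k-1-0.32c+\eps}+n^{k+\eps})$
\end{tabular}
\end{center}
\end{corollary}

For any fixed $\delta>0$, these bounds beat $O(mn^{k-1})$ by a power of $n$ in each of the following cases:
\begin{itemize}
\item[-] FBDDs with $k\ge3$ and $m\ge n^{1+\delta}$;
\item[-] d-DNNFs with $k\ge10$ and $m\ge n^{1+\delta}$;
\item[-] d-DNNFs with $k\ge4$ and $m\ge n^{1+0.372\fl{k/2}+\delta}$.
\end{itemize}
Some condition on $m$ is unavoidable, because for $m=O(n)$ the old bound is already the size of the table.
The last row of the corollary extends this optimality, up to a factor $n^{\eps}$, to all
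$m\le n^{0.32\cl{k/3}}$. {\em Thus, for d-DNNFs of any fixed polynomial size, the amortized cost of a count
is $O(n^{\eps})$ operations once the constant $k$ is large enough.}

\section{Complete Truth Maintenance under Several Changes}\label{sec:tms}

A truth maintenance system needs only the consistency table. With it, each of the following questions
takes a constant number of lookups.
\begin{description}
\item[Entailment:] Does $\Delta\cup\bS$ entail a given clause over at most $k$ distinct atoms that $\bS$ leaves
open? It does iff asserting the negations of its literals gives an inconsistency.
\item[Repair:] Is a given set of at most $k$ literals of $\bS$ a minimal set whose retraction restores
consistency? Look up the set and its subsets.
\item[Exchange:] Can $i$ given literals be asserted consistently if $k-i$ given literals are retracted?
\end{description}
Here we can dispense with both determinism and long numbers. Running times in this section refer to a
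random access machine with words of logarithmic length.

\begin{theorem}\label{thm:tms}
Fix $k\ge2$. For any DNNF $\Delta$ and context $\bS$, a randomized algorithm computes the consistency table
of $(\Delta,\bS,k)$, with all entries correct with probability $1-O(1/m)$. Its running time satisfies the
general bounds of Theorem~\ref{thm:main} and Corollary~\ref{cor:bounds}, and the FBDD bounds when $\Delta$ is
an FBDD.
\end{theorem}

We next ask whether the exponent can fall further. The {\em cycle hypothesis} \cite{AHRVW19,LV20} states
that for every $\eta>0$ there is an $\ell$ such that no algorithm, even a randomized one, detects a cycle of
length $\ell$ in a directed graph with $E$ edges in time $O(E^{2-\eta})$. It is unproved, and other hypotheses
of this kind have recently been refuted \cite{AV26}, so we state our result as a reduction.

\begin{theorem}\label{thm:cycle}
Fix $k\ge2$. Suppose that, for some constants $\delta>0$ and $C$, a bounded-error algorithm computes the
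consistency tables of OBDDs in time $O(mn^{\fl{k/2}-\delta}+n^C)$. Then the cycle hypothesis is false.
\end{theorem}
Under the hypothesis, Theorems~\ref{thm:tms} and~\ref{thm:cycle} therefore determine the exponent for
consistency tables, up to an arbitrarily small $\eps$. It is $\fl{k/2}$ for OBDDs and FBDDs for every $k\ge2$,
and also for general DNNFs when $k=2$ or $k=4$.

The case $k=2$ bears on a question of Maene and De Raedt \cite{MD25}, who ask whether tractable circuits make
second derivatives cheap. They show that storing these derivatives takes quadratic space in $n$, which leaves
open a running time of $O(m+n^2)$. Theorem~\ref{thm:cycle} conditionally excludes such a time even for
deciding which pairs of changes are consistent.

One may also wonder whether fast matrix multiplication is needed to get below $k-1$.
\begin{theorem}\label{thm:clique}
Fix $k\ge2$. Suppose that the consistency tables of OBDDs can be computed in time
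$O(mn^{k-1-\delta}+n^C)$, where $0<\delta\le1$. Then, for every fixed integer $q\ge\max(C,k)+1$, one call to
this algorithm and plain enumeration detect a $q$-clique in an $N$-vertex graph in time $O(N^{q-\delta})$.
\end{theorem}
Every method we know that saves a power of $N$ in clique detection relies on fast matrix multiplication,
beginning with \cite{NP85}.

\section{Belief Revision under Several Changes}\label{sec:br}

Let $\Sigma$ be a set of atoms that represent defaults. Following \cite{Dar01}, the {\em $\Sigma$-cardinality}
of a model is the number of defaults it falsifies, and revision keeps the models of least $\Sigma$-cardinality.
Darwiche minimizes the theory once and applies his counting theorem to the result. Theorem~\ref{thm:main} can
be used in the same way. But changing the observations may change the minimum itself, and we can account for
this too.

\begin{theorem}\label{thm:br}
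Fix $k\ge2$. Let $\Delta$ be a d-DNNF, let $\bS$ be a context, and let $\sigma=|\Sigma|+2$. For all $k$-neighbors
$\bS'$ and all $i$, the numbers of models of $\Delta\cup\bS'$ with $\Sigma$-cardinality $i$ can be computed
with $O(\sigma\log^3\sigma)$ times the number of arithmetic operations in Theorem~\ref{thm:main}.
\end{theorem}
In particular we obtain the least cardinality $\mu(\bS')$ for each neighbor, with $\mu(\bS')=\infty$ when there
is no model. Suppose that $\bS'$ is a $(k-1)$-neighbor consistent with $\Delta$, and that it leaves the atom of
a literal $l$ open. Then $l$ holds after revision by $\bS'$ iff $\mu(\bS'\cup\{\neg l\})>\mu(\bS')$.
When $\Sigma$ describes the health of the components of a device, this predicts the behavior of the device
under the fewest faults, for every way of altering up to $k-1$ observations.

On a smooth d-DNNF, the values $\mu(\bS')$ can also be found in $O(mn^{k-1})$ operations by repeated
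differentiation over the min-plus semiring \cite{MD25}. Even when every atom is a default,
Theorem~\ref{thm:br} with M1 gives a smaller exponent in the term that contains $m$ once $k\ge7$, and once
$k\ge5$ for FBDDs.

\section{Conclusion}\label{sec:conclusion}

We have extended Darwiche's counting theorem from one change to any fixed number $k$ of changes. Apart from an
additive polynomial in $n$ and a factor $n^{\eps}$, the number of arithmetic operations per edge falls from
$n^{k-1}$ to $n^{\fl{2k/3}}$ for d-DNNFs and to $n^{\fl{k/2}}$ for FBDDs. Under the cycle hypothesis, the second
exponent is optimal for consistency tables.

The gains are asymptotic, and we make no claim about practical speed. For general d-DNNFs a gap between
$\fl{k/2}$ and $\fl{2k/3}$ remains at $k=3$ and at every $k\ge5$, and at $k=3$ we do not improve on the old bound.
The gap comes from Step 2(b), which multiplies out two of the three factors at every conjunction. Closing it
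from above along our lines would require summing many threefold outer products of $N$-dimensional vectors at an
amortized cost well below $N^2$ each.

\appendix
\section{Proofs}

A {\em lower part} at a node $v$ is obtained by starting at $v$ and repeatedly following both edges out of each
conjunction and one edge out of each disjunction. A {\em proof tree} is a lower part at the root. Every node
mentions some atom, and the children of a conjunction share none. Hence no node is reached twice, and the leaves
of a proof tree have distinct atoms.

An {\em upper part} at $v$ is what remains of a proof tree containing $v$ when the lower part at $v$ is removed.
It consists of a path from the root to $v$, together with a lower part at the other child of each conjunction
passed on the way. We do not count $v$ among its leaves. By decomposability, its leaves use no atom mentioned by
$v$. Any upper part and any lower part at $v$ combine into a proof tree, and each proof tree containing $v$ arises
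in exactly one such way.

Give a part the weight $\prod_lF_l$, where $l$ ranges over its leaves. Induction on the defining recurrences shows
that $F_v$ is the total weight of the lower parts at $v$, and that $G_v$ is the total weight of the upper parts at
$v$. In particular, for $v=v_1\wedge v_2$, the polynomials $F_{v_1}$, $F_{v_2}$ and $G_v$ are multilinear and use
pairwise disjoint sets of variables.

\subsection*{Proof of Lemma~\ref{lem:rescale}}

Say that a truth assignment satisfies a proof tree if it satisfies all its leaves. An assignment is a model of
$\Delta$ iff it satisfies some proof tree. In a d-DNNF it satisfies at most one, since two different satisfied trees
would diverge at a disjunction with two true children.

Let each atom $X$ be independently true with probability $p_X$. The leaves of a proof tree have distinct atoms, so
its weight at $z=0$ is the probability that it is satisfied. Thus $P(p)$ is the expected number of satisfied proof
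trees. In a d-DNNF this is the probability of $\Delta$.

At $p=p(\bS)$ the assignment is uniform among the $2^{n-|\bS|}$ that satisfy $\bS$. So $K(\bS)$ is the number of pairs
formed by such an assignment and a proof tree that it satisfies. There are at most $2^m$ proof trees, and the
remaining claims follow. \qed

\subsection*{Proof of Theorem~\ref{thm:pivot}}

The polynomial of each leaf is a constant plus $\pm z_X$. When expanding the weight of a part, call a leaf
{\em marked} if it contributes $\pm z_X$. Then $F^{[j]}$ is the sum of the contributions of all proof trees with a
choice of $j$ marked leaves. The same holds for $F_v^{[a]}$ and lower parts with $a$ marks, and for $G_v^{[c]}$ and
upper parts with $c$ marks.

Fix a proof tree with $j$ marks. Call a node of it {\em heavy} if its subtree contains more than $h$ marks. The root
is heavy since $j>h$, and the parent of a heavy node is heavy. Two siblings cannot both be heavy since $2(h+1)>j$.
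So the heavy nodes form a path from the root. Call its last node the {\em pivot}.

The pivot is not a leaf, since $h\ge1$. It is not a disjunction, since the chosen child of a disjunction has the same
marks. Hence it is a conjunction $v=v_1\wedge v_2$, and the numbers $a,b$ of marks under its children satisfy
$a,b\le h<a+b$. The upper part at $v$ has $c=j-a-b\le j-h-1\le h$ marks.

Conversely, take any conjunction $v$ and any triple $(a,b,c)$ in (\ref{eq:pivot}). Choose lower parts at $v_1$ and $v_2$
with $a$ and $b$ marks, and an upper part at $v$ with $c$ marks. They combine into a proof tree with $j$ marks in which
$v$ is heavy and its children are not, so its pivot is $v$. The two constructions are inverse to each other, and the
contribution of the tree is the product of the contributions of its three parts. This proves (\ref{eq:pivot}).

If $v_1$ is a literal over $X$, only terms with $a\le1$ can be nonzero. Then $b\le h<a+b$ forces $a=1$ and $b=h$.
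Since $F_{v_1}^{[1]}=s_vz_X$, we obtain (\ref{eq:fbdd}). \qed

\subsection*{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:bounds}}

We store a multilinear polynomial as an array indexed by sets of atoms. Every product in the algorithm has factors on
disjoint variables. So the coefficient of a set $I$ in a product of two factors is a sum over the $2^{|I|}=O(1)$ ways
of splitting $I$. Correctness follows from this observation, (\ref{eq:first}) and Theorem~\ref{thm:pivot}.
Equation (\ref{eq:first}) itself follows by grouping the proof trees with one mark according to the marked leaf.

{\em Step 1.} Terms of degree above $\fl{k/2}$ never affect terms of lower degree, so they may be discarded. Each edge
then costs $O(n^{\fl{k/2}})$ operations. The total $O(mn^{\fl{k/2}})$ is within both claimed bounds, because
$2-\theta\le1$ and
\[
\fl{k/2}\le k-\cl{k/3},\qquad \fl{k/2}=k-1-\fl{(k-1)/2}.
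\]

{\em Rectangular products.} Let $0\le d\le e$ be integers, and put $N=n^d$. Consider the product of an $n^d\times t$
matrix and a $t\times n^e$ matrix. Cut the inner dimension into at most $t/N^r+1$ blocks of length $\cl{N^r}$, padding
with zeros, and cut the columns into $n^{e-d}$ strips of width $N$. Each block product costs $O(N^{r+\theta})$, which
also covers adding it to the result. The total is
\begin{equation}\label{eq:mm}
O\!\left(t\,n^{\,d+e-(2-\theta)d}+n^{\,d+e+(r+\theta-2)d}\right).
\end{equation}

{\em Step 2 for a DNNF.} There are $O(1)$ choices of $j$ and $(a,b,c)$. By Theorem~\ref{thm:pivot}, the largest degree
$d$ satisfies $\cl{j/3}\le d\le\fl{j/2}$. The matrix $U$ has at most $n^d$ rows and $m$ columns, and $V$ has at most
$m$ rows and $n^{j-d}$ columns. Forming them costs $O(mn^{j-d})$, and collecting the entries of $UV$ costs $O(n^j)$.
Both costs are dominated by (\ref{eq:mm}) with $t=m$ and $e=j-d$, which is at most
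\[
O\!\left(m\,n^{\,j-(2-\theta)\cl{j/3}}+n^{\,j+(r+\theta-2)\fl{j/2}}\right).
\]
Both exponents are nondecreasing in $j$, since $0\le2-\theta\le1$ and $r+\theta\ge2$. Taking $j=k$ gives the first bound.

{\em Step 2 for an FBDD.} Fix $j$, and put $h=\fl{j/2}$ and $d=j-1-h=\fl{(j-1)/2}$. Let $m_X$ be the number of
conjunctions whose child $v_1$ is $X$ or $\neg X$, so that $\sum_Xm_X\le m$. The inner sum for $X$ in (\ref{eq:fbdd}) is
read from the product of the matrix with columns $s_vG_v^{[d]}$ and the matrix with rows $F_{v_2}^{[h]}$. Entry $[I,J]$
is added to $f_{I\cup J\cup\{X\}}$ when $I$, $J$ and $\{X\}$ are disjoint, and all other entries are zero. Apply
(\ref{eq:mm}) with $t=m_X$ and $e=h$, and sum over the $n$ atoms. The result is
\[
O\!\left(m\,n^{\,j-1-(2-\theta)d}+n^{\,j+(r+\theta-2)d}\right).
\]
Again this covers forming the matrices and collecting the entries, and both exponents are nondecreasing in $j$. This
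gives the second bound.

{\em Step 3 and the length of numbers.} With the powers of $2$ tabulated, Step 3 takes $O(n^k)$ operations. A d-DNNF has
at most $2^n$ proof trees, since each is satisfiable and no assignment satisfies two. So each node has at most $2^n$ lower
parts and at most $2^n$ upper parts. At $p=p(\bS)$, the contribution of a part to a given coefficient is, up to sign, a
product of at most $n$ numbers from $\{0,\frac12,1\}$. Hence every coefficient of $F_v$ and $G_v$ is a multiple of
$2^{-n}$ with absolute value at most $2^n$. After scaling by a common power of $2$, the matrix entries are integers of
$O(n)$ bits. A fixed bilinear algorithm, with its denominators cleared, adds $O(1)$ bits at each of its $O(\log n)$ levels
of recursion. Summing the block products adds $O(\log m)$ more. This proves the theorem.

For the corollary we may assume that $\eps$ is small. Use the pairs $(r,1+\eps/k)$, $(1,1.372)$ and $(0.32,1.68+\eps/k)$,
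and note that $k-\cl{k/3}=\fl{2k/3}$. \qed

\subsection*{Proof of Theorem~\ref{thm:tms}}

By Lemma~\ref{lem:rescale}, it suffices to decide which of the integers $K(\bS')$ are zero. A nonzero one has at most
$n+m\le2m$ prime divisors. There are $O(n^k)$ neighbors, so only $O(m^{k+1})$ primes divide some nonzero $K(\bS')$.

Choose an odd prime $\pi$ uniformly among those below $m^{k+3}$, of which there are $\Omega(m^{k+3}/\log m)$. Rejection
sampling does this in polylogarithmic time, with failure probability $O(1/m)$. With probability $1-O(1/m)$, every nonzero
$K(\bS')$ remains nonzero modulo $\pi$.

Run the algorithm modulo $\pi$. Outside the matrix products it uses only ring operations and the constant $1/2$. For each
matrix product, treat the residues as integers, multiply exactly, and reduce. As in the previous proof, the intermediate
numbers are only $O(\log m)$ bits longer than the entries. Every operation therefore takes constant time. \qed

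\subsection*{Proof of Theorem~\ref{thm:cycle}}

Put $h=\fl{k/2}$. We may assume that $\delta\le1$ and $C\ge k$. Fix $\ell\ge3$, and take a directed graph with $E$ edges
and no isolated vertices.

We first apply color coding \cite{AYZ95}. Give each vertex a random color modulo $\ell$, and keep only the edges that go
from some color $i$ to color $i+1$. A given $\ell$-cycle survives with probability at least $\ell^{-\ell}$. In the remaining
graph, every closed walk of length $\ell$ is a cycle through a vertex of color $0$. It suffices to detect such a walk, and to
repeat the experiment a constant number of times.

Let $q=\cl{E^{1/C}}$. Divide the vertices of color $0$ into $O(E/q^h)$ groups of at most $q^h$ vertices. Fix a group, and give
its vertices distinct names in $\{1,\ldots,q\}^h$. We use the following atoms:
\begin{itemize}
\item[-] $X_{i,a}$ and $Y_{i,a}$, for $1\le i\le h$ and $1\le a\le q$;
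\item[-] blocks $B_1,\ldots,B_\ell$ of $O(\log E)$ atoms, each of which spells a vertex in binary.
\end{itemize}
So $n=O(q)$. Say that the $X$-atoms {\em display} the name $(a_1,\ldots,a_h)$ if exactly $X_{1,a_1},\ldots,X_{h,a_h}$ are
true, and likewise for the $Y$-atoms. Let $\Delta$ state that
\begin{enumerate}
\item the $X$-atoms display the name of a vertex $u_0$ of the group;
\item the blocks spell vertices $u_1,\ldots,u_\ell$ such that $u_0,u_1,\ldots,u_\ell$ is a walk;
\item $u_\ell$ is in the group, and the $Y$-atoms display its name.
\end{enumerate}

We build an OBDD for $\Delta$ in the order $X,B_1,\ldots,B_\ell,Y$. A trie with $O(q^{h+1})$ nodes reads the $X$-atoms and
leads to a state $(0,u_0)$. From a state $(i,u)$ with $i<\ell$, a trie of the out-neighbors of $u$ reads $B_{i+1}$ and leads
to the state $(i+1,u')$ for the vertex $u'$ it has read. These tries have $O(E\log E)$ nodes in all. From a state $(\ell,u)$
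with $u$ in the group, a chain of $hq$ tests checks the $Y$-atoms and accepts. All other branches reject. Since
$h+1\le k\le C$, the diagram has size $m=O(E\log E)$, and it can be built in that time.

Let $\bS$ contain the negations of all $X$-atoms and $Y$-atoms, and nothing else. For a vertex $u$ of the group, flip the
$2h\le k$ literals that make both families display the name of $u$. The resulting context is consistent with $\Delta$ iff
$u$ lies on a closed walk of length $\ell$. One consistency table thus settles the whole group.

Repeat each call $O(\log E)$ times and take majorities, so that all answers are correct with high probability. The total
time is
\[
O\!\left(\frac{E}{q^h}\,\bigl(q^{h-\delta}E\log E+q^C\bigr)\log E\right)
=O\!\left(E^{2-\delta/C}\log^2E\right).
\]
The exponent does not depend on $\ell$, so the cycle hypothesis fails with $\eta=\delta/(2C)$. \qed

\subsection*{Proof of Theorem~\ref{thm:clique}}

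Use $O(\log N)$ selector atoms that spell a list of $q-k$ vertices, followed by one atom $X_u$ for each vertex $u$. Let
$\Delta$ state that the list forms a $(q-k)$-clique, and that $X_u$ is false for every $u$ that is not adjacent to all listed
vertices. No vertex is adjacent to itself.

A trie of the valid lists, with a chain of at most $N$ tests under each, is an OBDD for $\Delta$. Its size and construction
time are $O(N^{q-k+1})$, and $n=O(N)$. Take $\bS=\emptyset$. A $k$-clique $\{u_1,\ldots,u_k\}$ extends to a $q$-clique iff
asserting $X_{u_1},\ldots,X_{u_k}$ is consistent with $\Delta$. Computing the table and checking all $k$-cliques takes time
$O(N^{q-\delta}+N^C+N^k)=O(N^{q-\delta})$. \qed

\subsection*{Proof of Theorem~\ref{thm:br}}

Let $N_i(\bS')$ be the number of models of $\Delta\cup\bS'$ with $\Sigma$-cardinality $i$. For a positive integer $t$, define
$p_t(\bS')$ like $p(\bS')$, except that the atoms of $\Sigma$ left open by $\bS'$ get coordinate $1/(1+t)$.

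Suppose that $\bS'$ falsifies $g$ atoms of $\Sigma$, and leaves open $u$ atoms of $\Sigma$ and $u'$ other atoms. Under
$p_t(\bS')$, an assignment that satisfies $\bS'$ and has $\Sigma$-cardinality $i$ has probability
$t^{i-g}(1+t)^{-u}2^{-u'}$. By Lemma~\ref{lem:rescale},
\[
\sum_{i=0}^{|\Sigma|}N_i(\bS')\,t^i\;=\;t^g(1+t)^u2^{u'}\,P(p_t(\bS')).
\]
The points $p_t(\bS')$ and $p_t(\bS)$ differ in at most $k$ coordinates. So one use of Theorem~\ref{thm:main} at $p_t(\bS)$,
followed by (\ref{eq:lookup}) and lookups in tables of powers, evaluates the right-hand side for all neighbors. Do this for
$t=1,\ldots,|\Sigma|+1$. Then recover the $N_i(\bS')$ by fast interpolation, which takes $O(\sigma\log^3\sigma)$ operations
\cite{GG13} for each of the $O(n^k)$ neighbors. \qed

\end{document}
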